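# When Does a Distributionally Robust Metric Exist? Exact Limits for Selecting Conditional Average Treatment Effect Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of the Conditional Average Treatment Effect (CATE) are usually chosen by scoring each one and keeping the lowest score. Under hidden confounding, the CATE is known only to lie in a convex ambiguity set, and one would like the score to order estimators by worst-case Regret. We prove that a metric agreeing with all pairwise worst-case Regret comparisons exists if and only if the ambiguity set is an ellipsoid. The metric is then unique up to increasing transformations: it is the confocal coordinate of the estimator. On every pool it is within a factor 2 of minimax Regret, and no metric achieves a smaller factor. For every other convex set, some sequence of pairwise improvements ends at an estimator uniformly worse than the first. A pooled Kullback–Leibler budget gives an ellipsoid exactly when outcomes are conditionally Gaussian. With binary outcomes and continuous covariates, no metric achieves any finite factor. For every $k$-dimensional set we construct a metric with factor $k+1$, which is optimal for simplices. We also find the exact cost of not knowing an ellipsoid's radius, and give a doubly robust finite-sample guarantee.

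## 1 Introduction

Personalized decisions rely on estimates of the CATE, and practitioners have many estimators to choose from. Counterfactual outcomes are missing, so the choice is made with a surrogate *metric*, which assigns one number to each estimator [6, 16]. Plug-in and pseudo-outcome metrics presuppose unconfoundedness. Huang et al. [8] proposed a Distributionally Robust Metric (DRM), which takes a worst case over Kullback–Leibler (KL) balls of counterfactual distributions.

They evaluated the selection of $f$ from a pool $F$ by its Regret,
$$\|f-\tau\|-\min_{g\in F}\|g-\tau\|,$$
where $\tau$ is the true CATE. Their evidence on Regret is experimental. They left open how to improve the ranking of estimators, which divergence to use, and how to set the radius. Behind all three lies one question: ***Can any metric rank CATE estimators robustly, and if so, which one?***

***Challenge 1: Regret depends on the pool, but a metric does not.*** The worst case for an estimator depends on its competitors. A metric must commit to one ranking that remains useful as candidates are added or removed, as happens during tuning.

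***Challenge 2: An upper bound on error does not control Regret.*** Two estimators may attain their worst errors at different CATEs. The one with the slightly smaller bound can be much worse elsewhere.

**Contributions.** We define the *price* of an ambiguity set as the best factor by which a metric can approximate minimax Regret on all pools.

1. The price is at least 2, with equality exactly for ellipsoids. These are also the only sets with an exact robust ranking, which we identify (Theorem 4.2).
2. A pooled KL budget admits an exact ranking only for Gaussian outcomes. Binary outcomes and pointwise sensitivity bounds have infinite price (Theorem 4.3 and Proposition 4.4).
3. The largest price of a $k$-dimensional set is $k+1$. If errors are squared, the price of every set equals one plus its Minkowski asymmetry (Theorem 4.5).
4. For ellipsoids, we estimate the optimal metric with second-order nuisance error and determine the optimal radius-free factor (Theorems 4.6 and 4.7).

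The lower bounds apply to every metric, even one that knows the observational distribution exactly.

## 2 Background of Robust CATE Estimator Selection

We observe $(X,T,Y)$, with binary $T$ and $Y=Y^T$. Let $\pi(x)=P(T=1\mid X=x)\in(0,1)$. Let $P_t(\cdot\mid x)$ be the law of $Y$ given $X=x,T=t$, with mean $\mu_t(x)$ and variance $\sigma_t^2(x)$. Put $\tau_{obs}=\mu_1-\mu_0$.

Candidates are elements of $H=L^2(P_X)$, with norm $\|\cdot\|$ and closed unit ball $\mathbb B$. We assume $\mu_t\in H$. The quantity $\|f-\tau\|^2$ is the Precision in Estimation of Heterogeneous Effects (PEHE).

**Assumption 2.1.** We have $\dim H\ge3$. The set $S\subset H$ of possible CATEs is closed, bounded and convex, and has at least two points.

Define
$$D(f,g)=\sup_{\tau\in S}\{\|f-\tau\|-\|g-\tau\|\}.$$
This function satisfies the triangle inequality, and $D(f,g)+D(g,f)\ge0$. For a finite pool $F$, the worst-case Regret and the minimax Regret are
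$$\operatorname{Reg}(f;F)=\max_{g\in F}D(f,g),\qquad \operatorname{Reg}^*(F)=\min_{f\in F}\operatorname{Reg}(f;F).$$

We say that $f$ **beats** $g$ if $D(f,g)<D(g,f)$. Equivalently, $f$ has smaller worst-case Regret in $\{f,g\}$. We say that $f$ **dominates** $g$ if $D(f,g)<0$, so that $f$ has smaller PEHE under every possible CATE.

**Definition 2.2.** A *metric* is any function $\mathcal R:H\to(-\infty,\infty]$. It may depend on $S$ and on the observational distribution, but not on the pool. It is *$C$-robust* if, for every finite $F$, every minimizer $f$ of $\mathcal R$ on $F$ satisfies
$$\operatorname{Reg}(f;F)\le C\operatorname{Reg}^*(F).$$
The *price* $\Pi(S)$ is the infimum of the $C\ge1$ for which such a metric exists, with $\inf\emptyset=\infty$. We write $\Pi_{sq}(S)$ for the price when the loss $\|f-\tau\|$ is replaced by its square.

**KL ambiguity sets.** Let $Q_t(\cdot\mid x)$ be the unknown law of $Y^t$ given $X=x,T=1-t$, and write its mean as $\mu_t(x)+b_t(x)$. Then
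$$\tau=\tau_{obs}+(1-\pi)b_1-\pi b_0.$$
The DRM uses bounds on the KL divergence between the laws of $(X,Y^t)$ in the two arms. By the chain rule, removing the identified covariate divergence leaves bounds on
$$K_0=\mathbb E[\pi\,\mathrm{KL}(Q_0\|P_0)],\qquad K_1=\mathbb E[(1-\pi)\,\mathrm{KL}(Q_1\|P_1)].$$
Let $S_{\eta_0,\eta_1}$ be the closure of the set of CATEs with $K_0\le\eta_0$ and $K_1\le\eta_1$. Define $S_\eta$ in the same way from the pooled budget $K_0+K_1\le\eta$. All budgets are positive.

## 3 Related Work

**CATE estimator selection.** Lan and Syrgkanis [15] prove oracle inequalities based on the doubly robust loss [13] when the target is identified. Sensitivity analysis instead bounds an unidentified effect [10, 11, 17]. Minimax regret has been used for learning under distribution shift [1] and for multisite CATE estimation [20]. Those works optimize over one fixed class and do not seek a ranking valid for all pools. Kurtz and van Parys [14] study guarantees across radii under a different regret criterion.

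**Minimax regret.** It is classical that Savage's criterion [19] depends on the menu [4, 18]. Our price measures this dependence. For linear costs, optimizing at a center of symmetry gives a factor 2 [5, 12], and averaging $m$ scenarios gives a factor $m$ [2]. Proposition 4.1 and the upper bound in Theorem 4.5(i) use that argument, together with Minkowski's measure of asymmetry [3]. Such plug-in guarantees fail for the Regret of [8], because differences of distances are not affine in $\tau$. We know of no earlier characterization of this kind, or matching lower bound over all metrics.

**Convex geometry.** Identity (3) below is Ivory's theorem on confocal quadrics; see [9]. Gruber and Ódor [7] characterize ellipsoids among smooth convex bodies by the symmetry of their support cones. Lemma A.4 is a statement of that type, proved here in the form we need. Our contribution is the connection between these geometric facts and robust selection.

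## 4 Optimal Distributionally Robust Metrics

We first determine when an exact robust ranking exists (Section 4.1). We then treat general sets, finite samples and unknown radii (Section 4.2).

### 4.1 Characterizing Robust Rankings

**Proposition 4.1.** *Let $s\ge0$. If $\mathcal R(f)\le\mathcal R(g)$ always implies $D(f,g)\le sD(g,f)$, then $\mathcal R$ is $(1+s)$-robust. This holds for either loss.*

*Proof.* Let $f$ minimize $\mathcal R$ on $F$, and let $g$ attain $\operatorname{Reg}^*(F)$. Then
$$\operatorname{Reg}(f;F)\le D(f,g)+\operatorname{Reg}(g;F)\le sD(g,f)+\operatorname{Reg}^*(F)\le(1+s)\operatorname{Reg}^*(F).\qquad\square$$

An *ellipsoid* is a set $c+A^{1/2}\mathbb B$, where $A$ is a bounded, self-adjoint, positive semidefinite operator. Flat ellipsoids are allowed. Its **confocal metric** is
$$\mathcal R^{conf}(f)=\inf\{\lambda>0:\langle f-c,(A+\lambda I)^{-1}(f-c)\rangle\le1\}.\tag{1}$$
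Thus all squared semiaxes are enlarged by the same amount until the ellipsoid reaches $f$.

**Theorem 4.2.** *Under Assumption 2.1, the following hold.*

*(i) If $S$ is an ellipsoid, then for all $f,g\in H$,*
$$f\text{ beats }g\iff\mathcal R^{conf}(f)<\mathcal R^{conf}(g).$$
*The confocal metric is 2-robust, and $\Pi(S)=2$.*

*(ii) If $S$ is not an ellipsoid, then $\Pi(S)>2$. Moreover, there are $f_0,\dots,f_N$ such that each $f_{i+1}$ beats $f_i$, while $f_0$ dominates $f_N$. In particular, no metric agrees with all pairwise comparisons.*

Appendices A.1–A.3 contain the proof. Any metric satisfying the equivalence in (i) is necessarily a strictly increasing function of (1).

We next apply this dichotomy to KL ambiguity.

**Theorem 4.3.** *Suppose that $P_X$ is nonatomic, and that the laws $P_t(\cdot\mid x)$ are nondegenerate and uniformly sub-Gaussian about their means.*

*(i) The set $S_\eta$ is an ellipsoid if and only if both outcome laws are Gaussian for almost every $x$. In that case, with $\bar\sigma^2=(1-\pi)\sigma_1^2+\pi\sigma_0^2$,*
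$$\mathcal R^{conf}(f)=\inf\left\{\lambda>0:\ \mathbb E\,\frac{(f(X)-\tau_{obs}(X))^2}{2\eta\bar\sigma^2(X)+\lambda}\le1\right\}.$$

*(ii) For Gaussian outcomes, $S_{\eta_0,\eta_1}$ is an ellipsoid if and only if $\pi\sigma_0^2/((1-\pi)\sigma_1^2)$ is almost surely constant.*

*(iii) For binary outcomes, $\Pi(S_\eta)=\Pi(S_{\eta_0,\eta_1})=\infty$.*

Thus separate budgets for the two arms generally destroy exact ranking, even for Gaussian outcomes. Pooling the budgets restores it.

**Proposition 4.4.** *If $P_X$ is nonatomic and $S=\{\tau:\tau_-\le\tau\le\tau_+\}$ for distinct $\tau_-\le\tau_+$ in $H$, then $\Pi(S)=\infty$.*

This covers Manski bounds and the marginal sensitivity model. Both results are proved in Appendix A.4.

### 4.2 Constructing Optimal Metrics

**Step 1: Handling general ambiguity sets.** The Minkowski asymmetry is
$$\operatorname{asym}(S)=\inf\{s>0:\ c-S\subset s(S-c)\text{ for some }c\in S\}.$$
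If $S$ has finite affine dimension $k$, define the **potential metric**
$$\mathcal R^{pot}(f)=\left(\int_S\|f-\tau\|^{-k}\,d\tau\right)^{-1/k},\tag{2}$$
where $d\tau$ is $k$-dimensional volume. For example, $S$ may be the convex hull of $k+1$ competing plug-in surrogates or site-specific CATEs.

**Theorem 4.5.** *For the lower bounds below, assume that $\dim H=\infty$ or that $S$ lies in an affine hyperplane.*

*(i) We have $\Pi(S)\ge\Pi_{sq}(S)=1+\operatorname{asym}(S)$.*

*(ii) If $S$ has dimension $k$, then $\mathcal R^{pot}$ is $(k+1)$-robust. For every $k$-dimensional simplex, $\Pi(S)=k+1$.*

The proof is in Appendix A.5. Up to normalization, (2) is a power mean of the errors with *negative* exponent. It gives the most weight to the CATEs under which $f$ does well. By contrast, the worst-case error has no finite factor even for a segment (Section 5).

**Step 2: Estimating the confocal metric.** Let $c=\tau_{obs}$, and let $A$ be multiplication by a given function $a$, with $0<a_-\le a\le a_+$. This is the sensitivity model $\mathbb E[(\tau-\tau_{obs})^2/a]\le1$, which can be adopted for any outcome distribution.

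> **Algorithm 1: Confocal selection**
>
> **Input:** a pool $F$ of $J$ candidates and estimates $\hat\pi,\hat\mu_0,\hat\mu_1$, all fitted on separate data, and $n$ i.i.d. validation samples.
>
> 1. Put $\hat c=\hat\mu_1-\hat\mu_0$ and $\tilde Y=\hat c+\frac{T(Y-\hat\mu_1)}{\hat\pi}-\frac{(1-T)(Y-\hat\mu_0)}{1-\hat\pi}$.
> 2. For each $f\in F$, put $Z_f=(f-\hat c)(f+\hat c-2\tilde Y)$ and $\hat G_f(\lambda)=\frac1n\sum_i\frac{Z_{f,i}}{a(X_i)+\lambda}$.
> 3. Return a minimizer $\hat f$ of $\inf\{\lambda>0:\hat G_f(\lambda)\le1\}$.

**Theorem 4.6.** *Condition on the fitted functions. Suppose that $\kappa\le\hat\pi\le1-\kappa$, $|f-\hat c|\le M$, and $\mathbb E\cosh(\theta Z_f)\le e^{\theta^2\nu^2/2}$ for all $f\in F$ and $\theta\in\mathbb R$. Then*
$$\mathbb E\operatorname{Reg}(\hat f;F)\le2\operatorname{Reg}^*(F)+\frac{3\sqrt{a_+}}{a_-}\left[2\nu\sqrt{\frac{2\log(4J)}n}+\|\hat c-c\|^2+\frac{2M}\kappa\|\hat\pi-\pi\|\sum_{t=0}^1\|\hat\mu_t-\mu_t\|\right].$$

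The proof is in Appendix A.6.

**Discussion on the ambiguity radius.** The confocal metric depends on the radius, which the data do not identify. The next theorem gives the exact cost of dispensing with it.

**Theorem 4.7.** *Let $a_-$ and $a_+>0$ be the bottom and top of the spectrum of $A$. The smallest $C$ for which one metric is $C$-robust for all sets $c+\rho A^{1/2}\mathbb B$, $\rho>0$, is*
$$1+\sqrt{a_+/a_-}.$$
*It is attained by the plug-in metric $\|f-c\|$. If $a_-=0$, no finite $C$ is possible.*

The proof is in Appendix A.7. In Theorem 4.3(i), not knowing $\eta$ therefore changes the optimal factor from 2 to $1+\operatorname{ess\,sup}\bar\sigma/\operatorname{ess\,inf}\bar\sigma$. When $\bar\sigma$ is constant, the radius is irrelevant to optimal ranking.

## 5 Examples

The following calculations are exact.

**A cycle of three estimators.** Let $S$ be the convex hull of orthonormal $e_1,e_2,e_3$. In these coordinates, take $f=(2,1,0)$, $g=(0,2,1)$ and $h=(1,0,2)$. Each has distance $\sqrt2$ from $S$. Hence
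$$D(f,g)=\sup_{\tau\in S}\frac{2\langle g-f,\tau\rangle}{\|f-\tau\|+\|g-\tau\|}\le\frac1{\sqrt2}<\sqrt6-\sqrt2\le D(g,f),$$
where the last step uses $\tau=e_1$. By symmetry, $f$ beats $g$, $g$ beats $h$, and $h$ beats $f$.

**The DRM can have unbounded ratio on a ball.** Let $\pi=1/2$, $P_0=N(0,1)$ and $P_1=N(3,1)$. Set both radii of [8] to $1/2$, so that $\eta_0=\eta_1=1/4$. Then $S_{\eta_0,\eta_1}$ is the unit ball about the constant 3.

The population DRM of a constant $t\ge0$ is $t^2-4t$. For $0<\delta<1$, it selects $1+\delta$ from $\{1+\delta,3\}$ and incurs worst-case Regret $2-\delta$. The confocal metric selects 3 and incurs $\delta$.

**Two competing surrogates.** Let $S=[\tau_0,\tau_1]$ have length 2. Both (1) and (2) rank candidates by $\|f-\tau_0\|+\|f-\tau_1\|$. Taking the maximum of the two distances fails. Given candidates with distances $(10,10)$ and $(10+\delta,9)$, where $0<\delta<1$, it selects the first. That candidate has worst-case Regret at least 1, while the second has at most $2\delta$.

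## 6 Conclusion

An exact distributionally robust ranking of CATE estimators exists precisely for ellipsoidal ambiguity, and it is the confocal ranking. Other finite-dimensional sets admit approximate rankings. Several standard sensitivity models admit none with a finite factor. For those models, a multiplicative Regret guarantee requires a rule that looks at the pool, such as direct minimization of $\operatorname{Reg}(\cdot\,;F)$.

**Limitations and future work.** The price is a multiplicative, worst-case criterion for deterministic metrics. Our general lower bounds allow arbitrary candidates and use nearby ones, so they do not exclude useful additive guarantees or better behavior on restricted pools. The proposed metrics are not nuisance-free, and we have not evaluated them empirically. We determine $\Pi_{sq}$ in general, but an exact formula for $\Pi$ on arbitrary convex sets remains open.

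## Appendix A: Proofs

For a bounded set $U$, write $h_U(v)=\sup_{u\in U}\langle v,u\rangle$. We repeatedly use the weak compactness of $S$.

### A.1 Proof of Theorem 4.2(i)

Translate so that $c=0$. Comparing support functions shows that $\mathcal R^{conf}(f)=0$ exactly when $f\in S$. If $f,g\in S$, then $D(f,g)=D(g,f)=\|f-g\|$. The next lemma covers all other pairs.

**Lemma A.1.** *Suppose that $\mathcal R^{conf}(f)\le\mathcal R^{conf}(g)=\lambda$, with $\lambda>0$. Then*
$$D(f,g)\le\|A^{1/2}(A+\lambda I)^{-1/2}(f-g)\|\le D(g,f).$$
*Both inequalities are strict if $\mathcal R^{conf}(f)<\lambda$.*

*Proof.* Put $M=A^{1/2}$ and $N=(A+\lambda I)^{1/2}$. Write $f=Nx$ and $g=Ny$. Then $\|x\|\le\|y\|=1$, with $\|x\|<1$ if $\mathcal R^{conf}(f)<\lambda$. Since $M$ and $N$ commute, expanding the squares gives
$$\|Nx-Mz\|^2+\lambda(1-\|x\|^2)=\|Mx-Nz\|^2+\lambda(1-\|z\|^2).\tag{3}$$

For $\tau=Mz$ with $z\in\mathbb B$, put
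$$p(z)=\big(Nz,\sqrt{\lambda(1-\|z\|^2)}\big)\in H\oplus\mathbb R,\qquad \tilde\ell(\tau)=\sqrt{\|f-\tau\|^2+\lambda(1-\|x\|^2)}.$$
By (3), the distances from $p(z)$ to $(Mx,0)$ and $(My,0)$ are $\tilde\ell(\tau)$ and $\|g-\tau\|$. Hence
$$\tilde\ell(\tau)-\|g-\tau\|\le\|Mx-My\|\quad\text{for all }\tau\in S.$$

If $Mx\ne My$, the ray $Mx+t(Mx-My)$, $t\ge0$, starts in $N\mathbb B$ and eventually leaves it. It therefore contains a point $Nz$ with $\|z\|=1$. For this $z$,
$$\|g-\tau\|-\tilde\ell(\tau)=\|Mx-My\|.$$
If $Mx=My$, this equality holds for every $z$.

Finally, $\tilde\ell(\tau)\ge\|f-\tau\|$. When $\|x\|<1$, the gap is bounded away from zero on the bounded set $S$. Both claims follow. $\square$

When the two metric values are equal, applying the lemma in both orders gives $D(f,g)=D(g,f)$. This proves the equivalence in Theorem 4.2(i). Proposition 4.1 gives 2-robustness, and Lemma A.3 below gives $\Pi(S)\ge2$.

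### A.2 Lower Bounds for Arbitrary Metrics

This subsection applies to either loss. Fix $f_0\notin S$, and let $U$ be the set of loss gradients at $f_0$. For the distance and the squared distance, respectively,
$$U=\left\{\frac{f_0-\tau}{\|f_0-\tau\|}:\tau\in S\right\}\qquad\text{and}\qquad U=2(f_0-S).$$
Write $[v]=f_0+\varepsilon v$. Since $f_0$ has positive distance from $S$, Taylor's formula gives
$$D([v],[w])=\varepsilon h_U(v-w)+O(\varepsilon^2),\tag{4}$$
uniformly over bounded $v,w$. Fix $t>0$ and consider the pool $F=\{[w],[w+v],[w+(1+t)v]\}$. Using the middle candidate to bound the minimax Regret, we get
$$\begin{aligned}\operatorname{Reg}([w];F)&\ge\varepsilon(1+t)h_U(-v)-O(\varepsilon^2),\\ \operatorname{Reg}^*(F)&\le\varepsilon\max\{0,\ h_U(v),\ t\,h_U(-v)\}+O(\varepsilon^2).\end{aligned}\tag{5}$$

For $s>0$, call $f_0$ **$s$-balanced** if there is $c\in S$ such that
$$\langle v,f_0-c\rangle\ge0\quad\Longrightarrow\quad h_U(-v)\le s\,h_U(v).$$

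**Lemma A.2.** *If some $f_0\notin S$ is not $s$-balanced, then the price is strictly greater than $1+s$. If also $s\ge1$, a sequence as in Theorem 4.2(ii) exists.*

*Proof.* Let $W$ be the closed convex hull of $U$. For suitable $0<t_1\le t_2$, the set $\{t(f_0-\tau):t_1\le t\le t_2,\ \tau\in S\}$ is convex, weakly compact and contains $U$. So $W$ is weakly compact, and each of its elements is a positive multiple of some $f_0-c$ with $c\in S$.

Consider the open cone
$$\Gamma=\{v:h_U(-v)>\max(0,s\,h_U(v))\}.$$
Suppose that some $m\in W$ satisfies $\langle v,m\rangle\le0$ on $\Gamma$. The inequality is then strict, because $\Gamma$ is open and $m\ne0$. Every $v$ with $\langle v,m\rangle\ge0$ therefore lies outside $\Gamma$ and has $h_U(v)\ge0$. This makes $f_0$ $s$-balanced, contrary to assumption.

Thus the half-spaces $\{m:\langle v,m\rangle>0\}$, $v\in\Gamma$, cover $W$. Take a finite subcover, given by $v_1,\dots,v_p$. The compact convex set $\{(\langle v_i,m\rangle)_i:m\in W\}$ misses the nonpositive orthant. By separation, some nonnegative combination of the $v_i$ is uniformly positive on $W$. After discarding and rescaling vectors, we have $v_i\in\Gamma$ and
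$$h_U\Big(-\sum_iv_i\Big)<0.\tag{6}$$

Choose $s'>s$ with $h_U(-v_i)>\max(0,s'h_U(v_i))$ for all $i$, and choose $C\in(1+s,1+s')$. By (6), there is an integer $N$ such that $h_U(-w)\le-1$ whenever
$$w=\sum_in_iv_i,\qquad N\le n_i\le N+1+1/s'.\tag{7}$$
Fix $N$, and then take $\varepsilon$ sufficiently small.

Suppose that $\mathcal R$ is $C$-robust. Apply (5) with $v=v_i$ and $t=1/s'$. The ratio of the two leading terms is $1+s'>C$, so $[w]$ cannot minimize $\mathcal R$ on that pool. Hence one of the steps $v_i$ and $(1+1/s')v_i$ strictly decreases $\mathcal R$.

Start at $w=0$. Take such steps along $v_1$ until its coefficient is at least $N$, then along $v_2$, and so on. All points visited lie in a bounded set independent of $\varepsilon$. The final point satisfies (7), and $\mathcal R([w])<\mathcal R([0])$.

By (4), however, $[0]$ dominates $[w]$. On the pool $\{[0],[w]\}$, the minimax Regret is zero and $\mathcal R$ incurs positive Regret. This contradiction shows that the price is at least $C$.

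If $s\ge1$, then $h_U(v_i)<h_U(-v_i)$, so $[w+v_i]$ beats $[w]$ by (4). Taking $N$ steps along each $v_i$ gives the required sequence. $\square$

**Lemma A.3.** *Suppose that every $f_0\notin S$ is $s$-balanced. For each unit vector $e$, there is $c\in S$ such that*
$$h_{S-c}(v)\le s\,h_{S-c}(-v)\quad\text{for all }v\perp e.\tag{8}$$
*Consequently $s\ge1$, and both prices are always at least 2.*

*Proof.* Take $f_0=\rho e$ with $\rho$ large, and let $c_\rho$ witness balancedness. For $v\perp e$, put
$$L_\rho(v)=\frac{\langle v,c_\rho\rangle}{1-\langle e,c_\rho\rangle/\rho},\qquad v_\rho=v+\frac{L_\rho(v)}\rho e.$$
Then $v_\rho\perp f_0-c_\rho$, and
$$\langle v_\rho,f_0-\tau\rangle=L_\rho(v)\big(1-\langle e,\tau\rangle/\rho\big)-\langle v,\tau\rangle.$$
Also $\rho/\|f_0-\tau\|=1+\langle e,\tau\rangle/\rho+O(\rho^{-2})$, uniformly on $S$. Define
$$W_\rho(v)=\sup_{\tau\in S}\langle v,\tau\rangle\big(1+\langle e,\tau\rangle/\rho\big).$$
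For the distance loss, balancedness applied to $v_\rho$ gives
$$W_\rho(v)-L_\rho(v)\le s\big(W_\rho(-v)+L_\rho(v)\big)+O(\rho^{-2}).\tag{9}$$
For the squared loss, the same inequality holds with error $O(\rho^{-1})$.

Let $\rho\to\infty$ along a sequence on which $c_\rho$ converges weakly. This gives (8). Now choose $v$ along which $S$ has positive width, and choose $e\perp v$. Adding (8) for $v$ and $-v$ gives $s\ge1$. Thus for each $s<1$ some point is not $s$-balanced, and Lemma A.2 gives the last claim. $\square$

### A.3 Proof of Theorem 4.2(ii)

By Lemma A.2, it suffices to prove the following.

**Lemma A.4.** *For the distance loss, if every $f_0\notin S$ is 1-balanced, then $S$ is an ellipsoid.*

*Proof.* **Central symmetry.** Applying (8) to $\pm v$ shows that $h_S(v)-h_S(-v)$ is linear on each $e^\perp$. Any two vectors lie in some $e^\perp$, since $\dim H\ge3$. This continuous function is therefore linear on $H$, so $S$ is centrally symmetric. Translate so that $S=-S$, and put $q=h_S^2/2$.

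**The next order.** Fix a unit vector $e$. Applying (9) to $\pm v$, with $v\perp e$, gives
$$\rho\big(W_\rho(v)-W_\rho(-v)\big)=2\rho L_\rho(v)+O(1/\rho).$$
The supremum defining $W_\rho(v)$ is over the compact planar set $\{(\langle v,\tau\rangle,\langle e,\tau\rangle):\tau\in S\}$. Its maximizers accumulate on the face where the first coordinate is largest. Therefore
$$\rho\big(W_\rho(v)-h_S(v)\big)\longrightarrow h_S(v)\max\{\langle e,\tau\rangle:\tau\in S,\ \langle v,\tau\rangle=h_S(v)\}=q'(v;e),$$
where $q'$ is the one-sided directional derivative. Since $q$ is even,
$$v\longmapsto q'(v;e)-q'(-v;e)=\lim_{t\downarrow0}\frac{q(v+te)-q(v-te)}t\tag{10}$$
is a pointwise limit of linear functions on $e^\perp$. Hence it is linear there.

**Smoothing.** Restrict $q$ to a three-dimensional subspace $V$. For a smooth probability density $\psi$ on $SO(V)$, put
$$q_\psi(v)=\int q(Ov)\psi(O)\,dO.$$
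This function is 2-homogeneous and smooth away from zero. By (10), the local Lipschitz property of $q$, and dominated convergence, $\partial_eq_\psi$ is linear on $V\cap e^\perp$ for every unit $e\in V$.

Fix $v\ne0$, and let $\mathcal T$ be the third derivative of $q_\psi$ at $v$. The Hessian is 0-homogeneous, so $\mathcal T[v,\cdot,\cdot]=0$. The linearity just proved gives $\mathcal T[u,u,e]=0$ whenever $v,u,e$ are mutually orthogonal. Thus $u\mapsto\mathcal T[u,u,u]$ is constant on the unit circle of $V\cap v^\perp$. It is also odd, so it vanishes. Polarization gives $\mathcal T=0$.

The Hessian of $q_\psi$ is therefore constant on the connected set $V\setminus\{0\}$. By homogeneity, $q_\psi$ is a quadratic form. Letting $\psi$ concentrate at the identity shows that $q$ is a quadratic form on $V$.

Since $V$ was arbitrary, the continuous seminorm $h_S$ satisfies the parallelogram law. So $h_S(v)=\|A^{1/2}v\|$ for a bounded positive semidefinite $A$, and $S=A^{1/2}\mathbb B$. $\square$

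### A.4 Proofs of Theorem 4.3 and Proposition 4.4

The KL sets are convex because KL divergence is convex. They are bounded because sub-Gaussianity bounds $b_t^2$ by a constant multiple of $\mathrm{KL}(Q_t\|P_t)$.

**Part (i): Gaussian outcomes give an ellipsoid.** Here $\mathrm{KL}(Q_t\|P_t)\ge b_t^2/(2\sigma_t^2)$, with equality for a mean shift. Minimizing $\pi b_0^2/(2\sigma_0^2)+(1-\pi)b_1^2/(2\sigma_1^2)$ subject to $(1-\pi)b_1-\pi b_0=b$ gives $b^2/(2\bar\sigma^2)$. Hence $S_\eta$ is the ellipsoid with center $\tau_{obs}$ and with $A$ equal to multiplication by $2\eta\bar\sigma^2$.

**Part (i): the converse.** Let $M_{t,x}$ be the centered moment generating function of $P_t(\cdot\mid x)$, and put
$$\Psi_x(\theta)=(1-\pi(x))\log M_{1,x}(\theta)+\pi(x)\log M_{0,x}(-\theta).$$
Partition the covariate space into sets $E_1,E_2,E_3$ of positive probability, and put $\Psi_i=\mathbb E[1_{E_i}\Psi_X]$. Uniform sub-Gaussianity permits differentiation under the expectation to every order. Nondegeneracy gives $\Psi_i''>0$. The convex conjugate $I_i$ of $\Psi_i$ is nonnegative and vanishes at zero. It is smooth on the interior of its domain, which is the range of $\Psi_i'$ and contains zero.

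Let $K\subset\mathbb R^3$ be the compact image of $S_\eta$ under $y_i=\mathbb E[1_{E_i}(\tau-\tau_{obs})]$. By the variational formula for KL, the budget spent on $E_i$ is at least $I_i(y_i)$. Tilting $P_1$ by $e^{\theta Y}$ and $P_0$ by $e^{-\theta Y}$ on $E_i$ gives equality at $y_i=\Psi_i'(\theta)$. Taking closures,
$$K=\Big\{y:\sum_iI_i(y_i)\le\eta\Big\}.$$

Suppose that $S_\eta$ is an ellipsoid. Then $K$ is an ellipsoid with zero in its interior, so $K=\{p\le0\}$ for a strictly convex quadratic polynomial $p$.

Setting $y_i$ to zero maps $K$ into itself. Thus the projection of $K$ on $\{y_i=0\}$ equals its section by that plane. It follows that $\partial_ip=0$ on the boundary ellipse of the section, since otherwise an interior point of $K$ would project onto that ellipse. The affine function $\partial_ip$ then vanishes on the whole plane. Therefore $K=\{\sum_iy_i^2/m_i\le1\}$ for some $m_i>0$.

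At boundary points with all coordinates nonzero, each $y_i$ is interior to the domain of $I_i$. So $\sum_iI_i(y_i)=\eta$ at these points. Comparing normal vectors gives
$$m_1I_1'(y_1)/y_1=m_2I_2'(y_2)/y_2.$$
Small nonzero $y_1$ and $y_2$ can be varied independently. Hence $I_1$, and so $\Psi_1$, is quadratic near zero.

Since $P_X$ is nonatomic, $E_1$ can be any set with probability in $(0,1)$. Consequently $\Psi_x^{(r)}(0)=0$ for all $r\ge3$ and almost every $x$. We finish with the classical argument for Cramér's decomposition theorem. For such $x$, the function $\Psi_x'$ is linear near zero, and hence so is its meromorphic continuation. A zero of $M_{1,x}(\theta)$ or $M_{0,x}(-\theta)$ would give it a pole with positive residue. Both functions are therefore zero-free and entire of order at most 2. By Hadamard's factorization theorem, both are exponentials of quadratics. Both outcome laws are thus Gaussian.

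**Part (ii).** The centered set is a sum of two ellipsoids. Its support function is $\sqrt{q_0}+\sqrt{q_1}$, where
$$q_0(w)=2\eta_0\mathbb E[\pi\sigma_0^2w^2],\qquad q_1(w)=2\eta_1\mathbb E[(1-\pi)\sigma_1^2w^2].$$
If the sum is an ellipsoid, then $q_0q_1$ is the square of a quadratic form. On each plane, $q_0$ and $q_1$ are positive definite and hence irreducible over $\mathbb R$. Unique factorization makes them proportional on each plane, and therefore on $H$. This is the stated condition. Its sufficiency is immediate.

**Part (iii) and Proposition 4.4.** In each case there are $\tau_0\in S$, $\gamma>0$ and a set $E$ of positive probability such that:

- every $\tau\in S$ satisfies $\tau\ge\tau_0$ on $E$;
- $\tau_0+\gamma1_{E'}\in S$ for every measurable $E'\subset E$.

For pointwise bounds, take $\tau_0=\tau_-$ and $E=\{\tau_+-\tau_-\ge\gamma\}$ with $\gamma$ small. For binary outcomes, choose $E$ on which both means lie in some $[\delta,1-\delta]$, with $P_X(E)\log(1/\delta)$ below every budget. Define $\tau_0$ by making $Q_1$ and $Q_0$ point masses at 0 and 1 on $E$, and setting $Q_t=P_t$ elsewhere. Exchanging the point masses on $E'$ adds $1_{E'}$, so $\gamma=1$ works.

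Suppose that $\Pi(S)$ is finite. By Lemma A.2, every point outside $S$ is $s$-balanced for $s=\Pi(S)-1$. Split $E$ into $k$ sets of positive probability, with normalized indicators $e_1,\dots,e_k$. For $t>0$, put
$$f_0=\tau_0-t\sum_je_j\notin S,\qquad v_i=e_i-\frac1k\sum_je_j.$$
Every $u\in U$ is a unit vector with $\langle u,e_i\rangle\le0$, so $h_U(v_i)\le k^{-1/2}$. Raising $\tau_0$ by $\gamma$ on the $i$th set gives $\liminf_{t\downarrow0}h_U(-v_i)\ge1-1/k$.

Since $\sum_iv_i=0$, balancedness applies to at least one $v_i$. Hence $s\ge\sqrt k\,(1-1/k)$ for every $k$, a contradiction. $\square$

### A.5 Proof of Theorem 4.5

**Lower bounds.** For either loss, suppose that the price is $1+s<\infty$. Lemmas A.2 and A.3 give (8).

If $S$ lies in a hyperplane, take $e$ normal to it. Then (8) extends to all $v$. If $\dim H=\infty$, any finite family of vectors is orthogonal to some $e$. The weakly compact sets
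$$\{c\in S:h_{S-c}(v)\le s\,h_{S-c}(-v)\},\qquad v\in H,$$
then have the finite intersection property, and so have a common point. In both cases $\operatorname{asym}(S)\le s$.

Every point $c$ of a $k$-simplex has a barycentric coordinate at most $1/(k+1)$. That coordinate ranges over $[0,1]$ on the simplex, so $\operatorname{asym}(S)\ge k$.

**Upper bound for the squared loss.** Suppose that $c-S\subset s(S-c)$ and $\|f-c\|\le\|g-c\|$. The function $\phi(\tau)=\|f-\tau\|^2-\|g-\tau\|^2$ is affine. For $\tau\in S$, the point $\tau'=c+(c-\tau)/s$ lies in $S$, and
$$\phi(\tau)+s\phi(\tau')=(1+s)\phi(c)\le0.$$
Thus $D(f,g)\le sD(g,f)$ for this loss. Proposition 4.1 completes part (i).

For part (ii), we need an inequality along a single chord.

**Lemma A.5.** *Fix $L>0$. On the convex set $\Omega=\{(x,y):|x-y|\le L<x+y\}$, define*
$$I(x,y)=\int_0^1t^{k-1}\big[(1-t)x^2+ty^2-t(1-t)L^2\big]^{-k/2}dt.$$
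*Then $0<-\partial_yI\le k\,(-\partial_xI)$.*

*Proof.* Put $\gamma=(x^2+y^2-L^2)/(2xy)\in(-1,1]$, and define
$$w_\gamma(z)=(1+2\gamma z+z^2)^{-(k+2)/2},\qquad m_j=\int_0^\infty z^jw_\gamma(z)\,dz.$$
Differentiating and substituting $z=ty/((1-t)x)$ gives
$$-\partial_xI=\frac{k\,m_{k-1}}{xy^k},\qquad-\partial_yI=\frac{k\,m_k}{xy^k}.$$
Substituting $1/z$ for $z$ on $[1,\infty)$ gives
$$k\,m_{k-1}-m_k=\int_0^1p(z)w_\gamma(z)\,dz,\qquad p(z)=kz^{k-1}+kz-z^k-1.$$
At $\gamma=1$ this is zero, because $m_k=1/(k+1)$ and $m_{k-1}=1/(k(k+1))$. On $[0,1]$, both $p$ and
$$\frac{w_\gamma(z)}{w_1(z)}=\left(1-\frac{2(1-\gamma)z}{(1+z)^2}\right)^{-(k+2)/2}$$
are nondecreasing. Chebyshev's correlation inequality for the measure $w_1(z)\,dz$ now gives $k\,m_{k-1}\ge m_k$. $\square$

**Upper bound for the potential metric.** We show that $\mathcal R^{pot}(f)\le\mathcal R^{pot}(g)$ implies $D(f,g)\le kD(g,f)$.

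If $f\in S$, then $D(f,g)\le\|f-g\|=D(g,f)$, as required. The integral in (2) diverges exactly on $S$, as polar coordinates show. So in the remaining case both $f$ and $g$ lie outside $S$.

Put $\alpha=D(f,g)$ and $\beta=D(g,f)$, and suppose that $\alpha>k\beta$. Since $\alpha+\beta\ge0$, we have $\alpha>k\beta_+$, where $\beta_+=\max(\beta,0)$. By compactness, some $\tau_0\in S$ attains $D(f,g)$.

Consider a chord $[\tau_0,\tau_1]\subset S$ of length $L>0$. If a point has distances $(x,y)$ from its endpoints, the bracket in Lemma A.5 is its squared distance from $(1-t)\tau_0+t\tau_1$. The distance pairs of $f$ and $g$ both lie in $\Omega$.

Move linearly from the pair for $g$ to the pair for $f$. The first coordinate increases by $\alpha$, and the second decreases by at most $\beta_+$. By Lemma A.5, the derivative of $I$ along this path is at most
$$(k\beta_+-\alpha)\,|\partial_xI|<0.$$

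In polar coordinates about $\tau_0$, the integral in (2) is the integral of $L^kI$ over the directions of maximal chords. It is therefore strictly smaller for $f$ than for $g$. This gives $\mathcal R^{pot}(f)>\mathcal R^{pot}(g)$, a contradiction. Proposition 4.1 finishes the proof. $\square$

### A.6 Proof of Theorem 4.6

Define
$$G_f(\lambda)=\mathbb E\frac{(f-c)^2}{a+\lambda},\qquad\Delta=\max_{f\in F}\sup_{\lambda\ge0}(a_-+\lambda)\,|\hat G_f(\lambda)-G_f(\lambda)|.$$

**A deterministic bound.** Let $\lambda$ be the empirical score of $\hat f$, let $g$ attain $\operatorname{Reg}^*(F)$, and put $\delta=\Delta/(a_-+\lambda)$. By continuity, $G_{\hat f}(\lambda)\le1+\delta$. If $\lambda>0$, then also $G_g(\lambda)\ge1-\delta$.

The quantity $\sqrt{G_f(\lambda)}$ is a norm of $f-c$, and it is at least $\|f-c\|/\sqrt{a_++\lambda}$. Moving $\hat f$ radially by at most $\frac\delta2\sqrt{a_++\lambda}$ therefore gives $f'$ with $G_{f'}(\lambda)\le1$. If $\lambda>0$, moving $g$ by at most $\delta\sqrt{a_++\lambda}$ gives $g'$ with $G_{g'}(\lambda)\ge1$. If $\lambda=0$, take $g'=g$.

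In both cases $\mathcal R^{conf}(f')\le\lambda\le\mathcal R^{conf}(g')$, so $D(f',g')\le D(g',f')$. Since $D$ is 1-Lipschitz in each argument,
$$D(\hat f,g)\le D(g,\hat f)+3\delta\sqrt{a_++\lambda}\le D(g,\hat f)+\frac{3\sqrt{a_+}}{a_-}\Delta.$$
The argument of Proposition 4.1 gives $\operatorname{Reg}(\hat f;F)\le2\operatorname{Reg}^*(F)+3\sqrt{a_+}\,\Delta/a_-$.

**Bias.** Direct calculation gives
$$\mathbb E[Z_f\mid X]=(f-c)^2-(\hat c-c)^2-2(f-\hat c)(\pi-\hat\pi)\left[\frac{\mu_1-\hat\mu_1}{\hat\pi}+\frac{\mu_0-\hat\mu_0}{1-\hat\pi}\right].$$
The weight $(a_-+\lambda)/(a+\lambda)$ lies in $(0,1]$. By Cauchy–Schwarz, the bias contribution to $\Delta$ is at most the last two terms in the theorem's bracket.

**Fluctuations.** Each weight is a mixture of indicators $1\{a\le t\}$. Sort the sample by $a(X_i)$. Let $B_f$ be the largest absolute partial sum of $\xi_iZ_{f,i}$, where the $\xi_i$ are independent random signs. By symmetrization, the expected fluctuation is at most $2\mathbb E\max_fB_f/n$.

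Lévy's maximal inequality, applied conditionally on the sample, gives
$$\mathbb Ee^{\theta B_f}\le4\big(\mathbb E\cosh(\theta Z_f)\big)^n\le4e^{n\theta^2\nu^2/2}.$$
Summing over $f$ and optimizing $\theta>0$ yields $\mathbb E\max_fB_f\le\nu\sqrt{2n\log(4J)}$. $\square$

### A.7 Proof of Theorem 4.7

Take $c=0$.

**Upper bound.** Suppose that $a_->0$ and $\|f\|\le\|g\|$, with $g\ne0$. Write $D_r$ for $D$ on the ball $r\mathbb B$. Lemma A.1, together with the case $f,g\in r\mathbb B$, gives
$$D_r(f,g)\le\min(1,r/\|g\|)\,\|f-g\|\le D_r(g,f).$$
The set $\rho A^{1/2}\mathbb B$ lies between the balls of radii $\rho\sqrt{a_-}$ and $\rho\sqrt{a_+}$. Hence $D(f,g)\le\sqrt{a_+/a_-}\,D(g,f)$ on that set, and Proposition 4.1 applies.

**Lower bound.** If $a_-=a_+$, use $\Pi\ge2$. Otherwise, let $\mathcal R$ be $C$-robust at every radius. When $\|f\|<\|g\|$, the candidate $f$ dominates $g$ at small radii. Therefore $\mathcal R(f)<\mathcal R(g)$.

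Put $\alpha=\sqrt{a_+}$, and choose $\sqrt{a_-}<\beta<\alpha'<\alpha$. Choose unit vectors $e_-$ and $e_+$ in the spectral subspaces of $A$ for $[0,\beta^2]$ and $[\alpha'^2,a_+]$. They are orthogonal. For $S=A^{1/2}\mathbb B$, put
$$f_0=\alpha e_++\beta e_-\notin S,\qquad v=\beta e_+-\alpha e_-.$$
Since $h_S(e_-)\le\beta$, every $u\in U$ has $\langle u,e_-\rangle\ge0$. Thus $h_U(v)\le\beta$. Since $\alpha'e_+\in S$,
$$h_U(-v)\ge\frac{\alpha'\beta}{\sqrt{(\alpha-\alpha')^2+\beta^2}}.$$

Use the pool in (5) with $w=0$ and $t=\beta/h_U(-v)$. Because $v\perp f_0$, the candidate $f_0$ has strictly smallest norm, so $\mathcal R$ selects it. Letting $\varepsilon\downarrow0$ gives
$$C\ge1+\frac{\alpha'}{\sqrt{(\alpha-\alpha')^2+\beta^2}}.$$
Finally, let $\alpha'\uparrow\alpha$ and then $\beta\downarrow\sqrt{a_-}$. $\square$
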